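# Lower Bounds for Resource Agent Logic with a Diminishing Resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alechina and Logan place model checking for resource agent logic with a diminishing resource, RAL#, in PSPACE when endowments are written in unary. We show that with binary endowments the problem is EXPSPACE-complete. This holds even for a fixed formula on a fixed model with two agents and no resource other than the diminishing one. The cause is that strategies in RAL# depend only on states, and so do not observe what the opponents spend. The published algorithm overlooks this; we give a counterexample and a replacement. For binary endowments, we also determine the complexity under every combination of three standard restrictions on the logic.

## 1 Introduction

Resource logics extend Alternating Time Temporal Logic with actions that consume and produce resources. Model checking is 2EXPTIME-complete for RB±ATL [2], and EXPTIME-complete for the priced logic of [8]. In Resource Agent Logic (RAL), opponents may also be resource-bounded, and a nested modality may inherit the resources left by an outer one. Model checking RAL is undecidable in general, but decidable on bounded models [6] and for a fragment identified in [3].

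Alechina and Logan [1] assume that some resource, such as time, is consumed by every action. For the resulting logic RAL#, they give an and-or search algorithm and a PSPACE upper bound for unary endowments. They give no lower bounds. With binary endowments there are exponentially many pairs of a state and an endowment, and countdown games [13] give EXPTIME-hardness. One would therefore expect EXPTIME-completeness.

There is related work on games with counters. Gurvich and Vyalyi [9], using a construction of Larsson and Wästlund, exhibit fixed subtraction games that require exponential time or are PSPACE-hard. EXPSPACE-hardness is known for one-counter games [11] and existential countdown games [12]. There the game is part of the input, and no number in the input bounds the counter. The closest result we know is due to Peng [14], who proves 2EXPTIME-completeness for games against an adversary with two hidden budgets. Those games are also part of the input, and they have hidden states, free moves and an unbounded horizon.

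We show that RAL# with binary endowments is EXPSPACE-complete, although its states are fully observable. A strategy in RAL# is a function of the sequence of states. If two actions of an opponent have different costs and the same successor state, the proponents cannot tell how much the opponent has left. We prove the following.

- There are a fixed formula and a fixed model, with two agents and one resource, for which model checking is EXPSPACE-complete. The entire input is two binary numbers. So the PSPACE bound of [1] unconditionally fails for binary endowments.
- On this model, endowments of at most $K$ can be checked in space $O(K)$ but not in space $o(\sqrt K)$. With unary endowments and the model as input, the same formula is PSPACE-complete, again with two agents and one resource.
- The RAL# algorithm of [1] is unsound for the semantics defined there. Its PSPACE theorem is nevertheless true, by a different algorithm.
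- For binary endowments, we classify the eight fragments obtained by forbidding any combination of resource-bounded opponents, inherited endowments and production.

The EXPSPACE lower bounds depend on the definition of strategy in [1]. If strategies could read endowments, the problem would be in EXPTIME.

The proofs adapt several known ideas. These are the midpoint game for space-bounded computation [16, 7], comparing tape cells at a distance given in binary [4], an opponent who secretly watches one cell [15], and storing control states in counters [10]. The main difficulty is that all the opponent's secret information must be kept in one decreasing number, using costs that do not depend on the input.

Section 2 gives the logic, the counterexample and the algorithm. Section 3 introduces an auxiliary game. We encode it with a single resource in Section 4, and without nested modalities in Section 5. Section 6 completes the classification.

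## 2 RAL#

We follow Section 4 of [1].

**Definition 1.** A *model* $M$ has a finite set of agents, $r$ resource types, and a finite set $S$ of states labelled with propositions. At each state, each agent has a finite non-empty set of actions. A transition function maps a state and a joint action to a state. Each action at each state has a cost in $\mathbb Z^r$, with negative entries for consumption and positive entries for production. The first entry is always at most $-1$.

The transition function is given as a table, and costs are written in binary. We write $D_A(s)$ for the set of joint actions of coalition $A$ at $s$. An *endowment* $\eta$ gives each agent a vector in $\mathbb N^r$, and a *configuration* is a pair $(s,\eta)$. An agent can *afford* an action if adding its cost leaves the agent's vector non-negative.

Formulas are built from propositions, Boolean connectives and modalities $\langle\!\langle A\rangle\!\rangle_B^{*}\chi$. Here $A$ is the set of proponents, $B$ is the set of resource-bounded opponents, and $*$ is an endowment or $\downarrow$. The path formula $\chi$ is $\bigcirc\varphi$, $\varphi\,\mathcal U\,\psi$ or $\varphi\,\mathcal R\,\psi$. We omit $B$ when it is empty. We assume $A\cup B\neq\emptyset$, so that some agent pays for each step.

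A *strategy* $F_A$ maps each sequence of states $s_0\dots s_i$ to an element of $D_A(s_i)$. A *computation* is a sequence $(s_0,\eta_0)\dots(s_t,\eta_t)$ in which each step is made by a joint action that all agents in $A\cup B$ can afford. Their endowments are updated by its costs, and the other endowments do not change. The computation *follows* $F_A$ if the $A$-part of step $i$ is $F_A(s_0\dots s_i)$ for every $i<t$. On a computation:

- $\bigcirc\varphi$ holds if $t\ge1$ and $\varphi$ holds at position 1;
- $\varphi\,\mathcal U\,\psi$ holds if $\psi$ holds at some position and $\varphi$ holds at all earlier ones;
- $\varphi\,\mathcal R\,\psi$ holds unless $\psi$ fails at some position and $\varphi$ fails at all earlier ones.

We have $M,s,\eta\models\langle\!\langle A\rangle\!\rangle_B^{\zeta}\chi$ if there is a strategy $F_A$ such that $\chi$ holds on every maximal computation from $(s,\zeta)$ that follows $F_A$. The modality with $\downarrow$ is defined in the same way, with $\zeta=\eta$.

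Maximality is explicit in [1] for RB±ATL# and implicit for RAL#, where no Next formula could hold without it. A computation also ends when an opponent can afford no action, whereas the algorithm of [1] counts this as a success for the proponents. This difference does not affect the next example or Sections 4 and 5. There, an opponent can always act until the truth value of the path formula is settled.

**Example 2.** There are two agents and two resources. Agent 1 starts with $(2,0)$, and all its actions consume $(1,0)$. Agent 2 starts with $(3,1)$. At states $s$ and $s'$ it has an action *left* consuming $(1,1)$ and an action *right* consuming $(2,0)$. From $s$, both lead to $s'$. At $s'$, agent 1 guesses the action that agent 2 takes there. A correct guess leads to a sink *win*, and a wrong guess to a sink *lose*.

At $s'$, agent 2 can afford exactly the action that it did not take at $s$. A strategy makes a single guess after $ss'$, so $\langle\!\langle 1\rangle\!\rangle_{\{2\}}^{\downarrow}\,\neg\mathit{lose}\ \mathcal U\ \mathit{win}$ is false at $s$. The function UNTIL in Section 4 of [1] makes a separate recursive call for each joint action at $s$. It finds a correct guess in each call and returns true. Hence the correctness lemma for that algorithm does not hold.

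In effect, that search lets strategies read endowments. For such strategies, backward induction on configurations solves model checking in exponential time. With two agents, one resource and unary endowments, it takes polynomial time.

To respect the definition of strategy, the search must branch on states only. Fix a modality with path formula $\chi$ and initial endowment $\zeta$. A *record* is a sequence $h=s_0\tau_0s_1\dots\tau_{t-1}s_t$ with $\tau_i\in D_A(s_i)$. A computation from $(s_0,\zeta)$ *matches* $h$ if it has these states and its steps have these $A$-parts. An action $\tau\in D_A(s_t)$ is *refuted at $h$* if some computation matching $h$ falsifies $\chi$ and cannot be extended by a step with $A$-part $\tau$.

**Algorithm 1.**

```
function CHECK(s, η, φ)
    case φ is a proposition or a Boolean combination: as usual
    case φ = <<A>>_B^* χ:
        ζ ← η if * is ↓, and * otherwise
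        k ← least amount of the first resource in ζ among agents of A ∪ B
        return WIN(s)

function WIN(h)                  where h = s_0 τ_0 ... s_t
    if t > k then return true
    for τ in D_A(s_t) do
        if τ is not refuted at h and WIN(h τ s') for all s' in S
            then return true
    return false
```

To test refutation, we enumerate all sequences of $t$ joint actions. For each sequence that gives a matching computation, we evaluate $\chi$ by calling CHECK on its immediate subformulas at each position.

Let $K$ be the largest amount of the first resource given to an agent in $\eta$ or in $\varphi$.

**Lemma 3.** *On inputs of size $N$, Algorithm 1 terminates and uses space $(K+1)N^{O(1)}$. For fixed $M$ and $\varphi$, it uses space $O(K+|\eta|)$, where $|\eta|$ is the binary length of $\eta$.*

*Proof.* WIN has recursion depth at most $K+2$, and it calls CHECK only on proper subformulas. After an endowment is set, each agent pays for at most $K$ actions before the next fresh endowment. So every endowment encountered has polynomial binary length, and length $O(|\eta|)$ if $M$ and $\varphi$ are fixed. For each of the at most $|\varphi|$ active modalities, we store one record, one sequence of at most $K$ joint actions, and a constant number of endowments and indices. ∎

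**Lemma 4.** *Algorithm 1 returns true exactly when $M,s,\eta\models\varphi$.*

*Proof.* We use induction on $\varphi$. A strategy turns each sequence of states from $s$ into a record. Its maximal computations are those that match one of these records and cannot be extended using the action it prescribes there. No computation has more than $k$ steps. So a strategy witnesses the modality exactly when it prescribes no refuted action at any of its records with $t\le k$.

A strategy may choose its actions independently after different sequences of states. By downward induction on $t$, WIN($h$) is therefore true exactly when actions can be chosen at $h$ and its continuations so that none is refuted. ∎

The two lemmas give the upper bounds.

**Theorem 5.** *Model checking RAL# is in PSPACE for unary endowments and in EXPSPACE for binary endowments.*

## 3 Lag games

**Definition 6.** A *lag game* $G$ is a finite directed bipartite graph on $V=V_0\uplus V_1$ without dead ends, with an initial vertex $v_0\in V_0$ and sets $P,Q\subseteq V_0$. Eve moves at $V_0$ and Adam moves at $V_1$. For even $\ell\ge2$ and $T\ge\ell$, a play of $G(\ell,T)$ is a path $v_0\dots v_T$. A *clash* is an index $i\le T-\ell$ with $v_i\in P$ and $v_{i+\ell}\in Q$. Eve wins if the play has no clash.

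A *regular system* $R=(\Sigma,I,J,\to)$ consists of regular languages $I,J\subseteq\Sigma^*$ and a reflexive, length-preserving relation $\to$ that is regular as a language over $\Sigma\times\Sigma$. All three are given by deterministic automata. The system *accepts* $n\ge1$ if some word in $J\cap\Sigma^n$ is reachable from some word in $I\cap\Sigma^n$. Writing the configurations of a linear bounded automaton as words gives two standard facts.

- **(R1)** If $U$ is a set of positive integers and $\{1^n:n\in U\}$ is decidable in linear space, then some regular system accepts exactly $U$.
- **(R2)** For some fixed $\Sigma$, $J$ and $\to$, it is PSPACE-hard to decide, given a word $u$, whether $(\Sigma,\{u\},J,\to)$ accepts $|u|$.

**Lemma 7.** *For each regular system $R$ there are a lag game $G$ and even constants $C\ge b\ge2$ such that, for all $n\ge1$,*
$$R\text{ accepts }n\iff\text{Eve has a winning strategy in }G\big(b(n+1),\,C(n+1)^2\big).$$
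*If $\Sigma$, $J$ and $\to$ are fixed, then so are $b$ and $C$, and $G$ is computable in polynomial time from the automaton for $I$.*

*Proof.* Choose $m\ge1$ with $|\Sigma|\le2^m$, and let
$$\Gamma=\{\triangleright,\#\}\cup\big(\Sigma^3\times\{0,\dots,m\}\big).$$
We call $\triangleright$ and $\#$ *markers*.

We first describe a game played in rounds $p=0,1,\dots$. In round $p$, Eve *writes* a letter $w_p\in\Gamma$ and *recalls* a letter $\rho_p\in\Gamma$. Adam then names a bit. The written word splits into *rows*, each consisting of a marker and the non-markers that follow it. We read the non-markers of a row as four words $(\alpha,\gamma,\beta,\kappa)$ of equal length. The word $\kappa$ serves as a counter.

A deterministic finite automaton, the *monitor*, checks the following conditions.

1. We have $w_p=\triangleright$ iff $p=0$. We have $w_p=\#$ iff $\rho_p$ is a marker. We have $\rho_p=\triangleright$ iff $p$ is the first round in which $\#$ is written.
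2. In row 0, we have $\alpha\in I$ and $\beta\in J$, and every digit of $\kappa$ is $m$.
3. In each later row, let the recalled non-markers form $(\alpha,\gamma,\beta,\kappa)$ and the written ones form $(\alpha',\gamma',\beta',\kappa')$. If Adam named 0 in the round of this row's marker, then $(\alpha',\beta')=(\alpha,\gamma)$. Otherwise $(\alpha',\beta')=(\gamma,\beta)$. The word $\kappa'$ is $\kappa$ with its first non-zero digit decremented.
4. If a written row has an all-zero counter, then its words satisfy $\alpha\to\beta$.

Condition 1 is checked in every round. Conditions 2–4 are checked when the next marker is written, for all rows up to and including the first with an all-zero counter. A finite automaton suffices because the words being compared are read in parallel. Once a check fails, the monitor stays in a failure state. The monitor does not depend on $n$.

Put $L=n+1$ and $H=(mn+1)L$. Say that Eve *lies* in round $p\ge L$ if $\rho_p\neq w_{p-L}$.

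*If $R$ accepts $n$, Eve can play forever without a lie or a failure.* She writes rows of length $L$, recalling arbitrary non-markers during row 0 and recalling truthfully afterwards. In row $j\le mn$, she ensures that $\beta$ is reachable from $\alpha$ in at most $2^{mn-j}$ steps. This is possible in row 0 because $|\Sigma^n|\le2^{mn}$. She preserves it by taking $\gamma$ to be a midpoint. Row $mn$ is the first with an all-zero counter, and it satisfies condition 4. She then repeats that row forever.

*If $R$ does not accept $n$, Adam can force a lie or a failure by round $H$.* At each $\#$, he names 0 exactly when $\gamma$ is unreachable from $\alpha$ in the row just completed. Suppose there is no lie and no failure by round $H$. Then $\rho_L=\triangleright$, so the first $\#$ is written in round $L$. By condition 1 and induction, the markers up to round $H$ are written exactly at the multiples of $L$.

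Thus rows $0,\dots,mn$ are complete and have length $L$, and each row after the first recalls its predecessor correctly. The counter of row $j$ has digit sum $mn-j$. In row 0, $\beta$ is unreachable from $\alpha$, and Adam's choices preserve this. So row $mn$ violates condition 4, a contradiction.

*The graph.* Each round becomes a block of $b=2|\Gamma|+2$ vertices, alternating between $V_0$ and $V_1$. All vertices store the state of the monitor. Eve chooses $(w,\rho)$ at the first vertex, and Adam chooses his bit at the second. The other vertices form a path without choices and store $w$, $\rho$ and the updated monitor state. The $V_0$-vertices of this path are indexed by the letters $g\in\Gamma$, in a fixed order. The vertex for $g$ is

- in $P$ iff $w=g$ or the monitor has failed;
- in $Q$ iff $\rho\neq g$ or the monitor has failed.

For $\ell=bL$, a clash involves the vertices for the same letter in two rounds at distance $L$. So a play with no lie and no failure has no clash. A lie in round $p$ gives a clash between rounds $p-L$ and $p$. A failure in round $p$ gives a clash between rounds $p$ and $p+L$. Since $H+L<(m+2)L^2$, we can take $C=b(m+2)$.

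When $\Sigma$, $J$ and $\to$ are fixed, the monitor is a product of the automaton for $I$ with fixed automata. This gives the last claim. ∎

## 4 RAL# with a single resource

From a lag game $G$ we build a model $M_G$ with agents 1 and 2 and only the diminishing resource. Its states are $V\cup\{z_0,\dots,z_5\}$. The propositions $\mathit{even}$, $\mathit{odd}$ and $q$ hold on $V_0$, $V_1$ and $Q$ respectively. Each $z_j$ has a proposition of the same name.

Agent 1 chooses the successor at $V_0$, and agent 2 chooses it at $V_1$. Every action of agent 1 consumes one unit. At each state in $V$, the action of agent 2 also includes a *mode*:

| mode | available at | consumes | next state |
|---|---|---|---|
| idle | $V$ | 1 | the chosen successor |
| start | $P$ | 2 | the chosen successor |
| tick | $V$ | 4 | the chosen successor |
| quit | $V$ | 1 | $z_0$ |

At $z_j$, each agent has one action, which consumes one unit, and the next state is $z_{j+1}$. Indices of $z$ are taken modulo 6.

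We write an endowment as $(x,y)$ and put $\Delta=y-x$. The modes idle, start and tick reduce $\Delta$ by 0, 1 and 3, and agent 1 cannot tell them apart. Agent 2 will use $\Delta$ as a secret stopwatch. The residue of $\Delta$ modulo 6 records whether the stopwatch is running, and it exposes any attempt to pause or restart it.

The following formulas do not depend on $G$:
$$
\begin{aligned}
\mathit{empty}_a&=\neg\langle\!\langle a\rangle\!\rangle^{\downarrow}\bigcirc\top,\\
\mathit{end}_{a,j}&=\langle\!\langle a\rangle\!\rangle^{\downarrow}\,\top\,\mathcal U\,(z_j\wedge\mathit{empty}_a),\\
\mathit{mod}_i&=\langle\!\langle 1,2\rangle\!\rangle^{\downarrow}\bigcirc\Big(z_0\wedge\bigvee_{j=0}^5(\mathit{end}_{1,j}\wedge\mathit{end}_{2,j+i})\Big),\\
\mathit{two}&=\langle\!\langle 2\rangle\!\rangle^{\downarrow}\bigcirc\langle\!\langle 2\rangle\!\rangle^{\downarrow}\bigcirc\mathit{empty}_2,\\
\mathit{due}&=\langle\!\langle 1,2\rangle\!\rangle^{\downarrow}\bigcirc\big(z_0\wedge\langle\!\langle 1,2\rangle\!\rangle^{\downarrow}\,\top\,\mathcal U\,(\mathit{empty}_1\wedge\mathit{two})\big),\\
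\mathit{ok}&=\big(\mathit{even}\wedge(\mathit{mod}_0\vee\mathit{mod}_2)\big)\vee\big(\mathit{odd}\wedge(\mathit{mod}_0\vee\mathit{mod}_5)\big),\\
\Phi&=\langle\!\langle 1\rangle\!\rangle^{\downarrow}_{\{2\}}\,(\neg\mathit{ok}\vee\mathit{due})\ \mathcal R\ \neg(\mathit{due}\wedge q).
\end{aligned}
$$

**Lemma 8.** *At a state in $V$ with $x,y\ge1$, the formula $\mathit{mod}_i$ holds iff $\Delta\equiv i\pmod6$, and $\mathit{due}$ holds iff $\Delta=2$. Both $\mathit{ok}$ and $\mathit{due}$ fail at $z_0$, and whenever $x=0$.*

*Proof.* Each agent always has an action consuming one unit, so $\mathit{empty}_a$ says that agent $a$ has nothing left. At $z_0$, the formula $\mathit{end}_{a,j}$ therefore says that the amount held by $a$ is congruent to $j$ modulo 6. On the cycle, $\mathit{two}$ says that $y=2$.

A step from $V$ to $z_0$ preserves $\Delta$. So does each step on the cycle when both agents pay. This proves the claims about $\mathit{mod}_i$ and $\mathit{due}$ on $V$.

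At $z_0$, neither $\mathit{even}$ nor $\mathit{odd}$ holds, and the next state is not $z_0$. If $x=0$, the coalition $\{1,2\}$ cannot make a step. ∎

**Lemma 9.** *A strategy of agent 1 witnesses $M_G,v_0,(T+1,\ T+1+3\ell)\models\Phi$ exactly when its restriction to paths of $G$ is winning for Eve in $G(\ell,T)$.*

*Proof.* Call a sequence of modes *proper* if it is $\text{idle}^t$, or $\text{idle}^i\,\text{start}\,\text{tick}^j$ with $j<\ell$. After $t$ steps we have $x=T+1-t$. Consider a computation with a proper sequence of $t\le T$ modes.

- After $\text{idle}^t$, we have $\Delta=3\ell\equiv0\pmod6$.
- After $\text{idle}^i\,\text{start}\,\text{tick}^j$, we have $t=i+1+j$ and
$$\Delta=3\ell-1-3j=3(\ell+i-t)+2.$$
Here $\ell$ is even, and $i$ is even because $P\subseteq V_0$. So modulo 6, $\Delta$ is 2 for even $t$ and 5 for odd $t$.

By Lemma 8, $\mathit{ok}$ holds in both cases. The formula $\mathit{due}$ holds exactly in the second case with $t=i+\ell$. If $\mathit{due}$ fails, then $\Delta\ge5$, so agent 2 can afford every mode.

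Suppose that $\mathit{due}$ fails and the next mode makes the sequence improper. There are four possibilities.

- The mode is quit. The new state is $z_0$.
- The mode is tick, with no earlier start. Then $\Delta\equiv3\pmod6$.
- The mode is a second start. Then $\Delta\equiv1\pmod3$.
- The mode is idle, after a start. Then $\Delta\ge5$ is unchanged while the parity of $t$ changes. So modulo 6, either $\Delta$ is 2 at a state in $V_1$, or $\Delta$ is 5 at a state in $V_0$.

In each case $\mathit{ok}$ and $\mathit{due}$ both fail at the new position, so the Release formula holds whatever follows. They also both fail at position $T+1$, where $x=0$.

The Release formula is falsified exactly when $\mathit{due}\wedge q$ holds at some position and $\mathit{ok}\wedge\neg\mathit{due}$ holds at all earlier ones. By the above, this happens exactly when the modes begin with $\text{idle}^i\,\text{start}\,\text{tick}^{\ell-1}$, where $i+\ell\le T$ and $v_{i+\ell}\in Q$. Since start requires $v_i\in P$, the states of such a computation begin a play with a clash.

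Conversely, suppose a play that follows the strategy has a clash at $i$. Agent 2 can make Adam's moves using these modes. The strategy sees only states, so it makes the same moves as in the play. Every maximal extension of this computation falsifies the Release formula. ∎

**Theorem 10.** *Consider models with two agents and one resource, in which each action consumes between 1 and 4 units.*

1. *There are a fixed model $M$ and state $s$ for which deciding $M,s,(x,y)\models\Phi$, given $x$ and $y$ in binary, is EXPSPACE-complete. With $K=\max(x,y)$, this problem is decidable in space $O(K)$ but not in space $o(\sqrt K)$.*
2. *With the model as input and unary endowments, model checking $\Phi$ is PSPACE-complete.*
3. *Let $U$ be a set of positive integers. Then $\{1^n:n\in U\}$ is in PSPACE iff there are a model $M$, a state $s$, and polynomials $f,g$ with natural coefficients such that*
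$$U=\{n\ge1: M,s,(f(n),g(n))\models\Phi\}.$$

*Proof.* All upper bounds, including the right-to-left direction of (3), follow from Lemmas 3 and 4. By Lemmas 7 and 9, each regular system $R$ has a game $G$ such that
$$R\text{ accepts }n\iff M_G,v_0,(f(n),g(n))\models\Phi,\tag{$*$}$$
where $f(n)=C(n+1)^2+1$ and $g(n)=f(n)+3b(n+1)$.

(1) Choose an EXPSPACE-hard language $X\subseteq\{0,1\}^*$ that is decidable on inputs $u$ in space $O(2^{|u|})$ but not in space $o(2^{|u|})$. For example, take the disjoint union of a padded EXPSPACE-complete language and a language given by the space hierarchy theorem.

Let $n_u$ be the number with binary representation $1u$. Then $\{1^{n_u}:u\in X\}$ is decidable in linear space. By (R1) and $(*)$, there is a fixed model on which $u\in X$ iff $\Phi$ holds with endowment $(f(n_u),g(n_u))$. This endowment is computable in polynomial time and has $K=\Theta(4^{|u|})$. Both lower bounds follow.

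(2) Apply $(*)$ to the systems in (R2). The model and the unary endowment are computable in polynomial time.

(3) Suppose $\{1^n:n\in U\}$ is decidable in space $O(n^e)$ for an integer $e\ge1$. Then $\{1^{n^e}:n\in U\}$ is decidable in linear space. Apply (R1) and $(*)$, and use the polynomials $f(n^e)$ and $g(n^e)$. ∎

For the memory used by a strategy, we obtain a lower bound of $\Omega(K)$ bits.

**Proposition 11.** *There is a fixed model as in Theorem 10 with the following property. For each $L\ge1$, the formula $\Phi$ holds at a configuration with $K=30L+1$ from which every finite-state witnessing strategy has at least $2^L$ memory states.*

*Proof.* Use the blocks of Lemma 7 with $\Gamma=\{0,1\}$ and no monitor, but let Eve choose $\rho$ and Adam choose $w$. Blocks have length 6, and all begin at the same vertex. For $\ell=6L$ and $T=12L$, Eve wins a play iff $\rho_{p+L}=w_p$ for all $p<L$. She can ensure this by remembering Adam's choices.

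Suppose two different words $w_0\dots w_{L-1}$ lead to the same memory state at the start of round $L$. If Adam then always chooses 0, Eve recalls the same word in both plays, and so loses one of them. Now apply Lemma 9. ∎

## 5 Resource-flat RAL#

A formula is *resource-flat* if it does not contain $\downarrow$. The formula $\Phi$ uses $\downarrow$ to inspect the stopwatch. When production is allowed, affordability alone can enforce its correct use.

From a lag game $G$ we build a model $M'_G$ with two agents, four resources and states $V\cup\{z,\mathit{goal}\}$. Successors in $V$ are chosen as before. All actions of agent 1 cost $(-1,0,0,0)$. Agent 2 has the following modes.

| mode | available at | cost | next state |
|---|---|---|---|
| idle | $V_0$ | $(-4,0,-2,+2)$ | the chosen successor |
| idle | $V_1$ | $(-4,0,+2,-2)$ | the chosen successor |
| start | $P$ | $(-2,-1,-1,0)$ | the chosen successor |
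| tick | $V_0$ | $(-2,-1,+1,-1)$ | the chosen successor |
| tick | $V_1$ | $(-2,-1,-1,+1)$ | the chosen successor |
| accuse | $Q$ | $(-2,0,0,-1)$ | $z$ |
| wait | $z$ | $(-4,0,0,0)$ | $z$ |
| quit | all states | $(-1,0,0,0)$ | $\mathit{goal}$ |

Let $\zeta_{\ell,T}$ give $(T+1,0,0,0)$ to agent 1 and $(4T-2\ell+3,\ \ell,\ 2,\ 0)$ to agent 2.

**Lemma 12.** *The formula $\langle\!\langle1\rangle\!\rangle_{\{2\}}^{\zeta_{\ell,T}}\,\top\,\mathcal U\,\mathit{goal}$ holds at $v_0$ in $M'_G$ iff Eve has a winning strategy in $G(\ell,T)$.*

*Proof.* Until agent 2 quits, it holds an odd amount of the first resource, so it can afford to quit. Agent 1 can afford exactly $T+1$ steps. A maximal computation therefore misses $\mathit{goal}$ iff it consists of $T+1$ steps without quit.

Consider the last two resources of agent 2. Before a start, they are $(2,0)$ on $V_0$ and $(0,2)$ on $V_1$, which rules out tick and accuse. After a start, they are $(1,0)$ on $V_1$ and $(0,1)$ on $V_0$, which rules out idle and start. So the modes of a computation without quit form a prefix of a word in
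$$\text{idle}^*\ \text{start}\ \text{tick}^*\ \text{accuse}\ \text{wait}^*.$$

Suppose such a computation has $T+1$ steps, of which $j$ use start, tick or accuse. The first resource requires
$$4(T+1)-2j\le4T-2\ell+3,$$
so $j\ge\ell+1$. The second resource allows at most $\ell$ uses of start and tick together. Hence the modes are
$$\text{idle}^i\ \text{start}\ \text{tick}^{\ell-1}\ \text{accuse}\ \text{wait}^{T-i-\ell}$$
for some $i\le T-\ell$. This requires $v_i\in P$ and $v_{i+\ell}\in Q$, which is a clash.

Conversely, if a play has a clash at $i$, this sequence of modes is available and affordable. Agent 1 sees only the path in $G$ until the accusation. So a strategy admits a maximal computation that misses $\mathit{goal}$ iff it admits a play with a clash. ∎

**Theorem 13.** *There are a fixed model with two agents and four resources, and a fixed state, at which checking $\langle\!\langle1\rangle\!\rangle_{\{2\}}^{\zeta}\,\top\,\mathcal U\,\mathit{goal}$, given $\zeta$ in binary, is EXPSPACE-complete.*

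*Proof.* Repeat the proof of Theorem 10(1), with Lemma 12 in place of Lemma 9. ∎

## 6 The remaining fragments

We consider three restrictions, the first two of which come from [6].

- **PR** (proponent-restricted): $B\subseteq A$ in every modality.
- **RF** (resource-flat): $\downarrow$ does not occur.
- **CO** (consumption only): no cost has a positive entry.

Endowments are binary throughout this section. Lemma 15 is a routine use of countdown games. Lemma 16 adapts the PSPACE-completeness of multi-weighted reachability games [5].

**Lemma 14.** *Model checking is in EXPTIME under PR, and also under RF and CO together.*

*Proof.* Under PR, a strategy and a sequence of states determine the current endowment. Reading endowments therefore gives a strategy no extra power. We can use backward induction on the exponentially many configurations that can arise.

Under RF, truth does not depend on the current endowment, so we can label states with subformulas from the bottom up. Fix one modality. For a record $h$, let $\nu(h)$ count the occurrences of each triple $(s_i,\tau_i,s_{i+1})$.

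Under CO, a sequence of joint actions is affordable iff its total cost is. So the set of final endowments of the computations matching $h$ depends only on $\nu(h)$. This set can be computed in exponential time by adding one triple at a time.

Whether these computations satisfy $\chi$ is decided by an automaton of constant size that reads the labels of the states of $h$. Hence WIN($h$) depends only on $\nu(h)$, the last state of $h$, and the state of this automaton. There are polynomially many triples, and each count is at most $K+1$. So WIN can be tabulated in exponential time. ∎

**Lemma 15.** *Model checking is EXPTIME-hard under any two of the restrictions.*

*Proof.* A countdown game is played on a graph whose edges have positive integer durations, with a target $m$. All numbers are binary. In each round, the first player picks the duration of an edge leaving the current vertex, and the second player moves along an edge of that duration. It is EXPTIME-complete to decide whether the first player can force the total duration to equal $m$ [13].

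We give both agents $4m+3$ units of the first resource and build the following model.

- At a vertex $v$, agent 1 moves either to $(v,e)$ for an available duration $e$, or to a state $z$. Both agents pay 2.
- At $(v,e)$, agent 2 chooses an edge of duration $e$. Both agents pay $4e-2$.
- The state $z$ leads to $\mathit{goal}$, which leads to a sink. These steps, and the loop at the sink, cost each agent 1.

After rounds of total duration $t$, the state $\mathit{goal}$ can be reached iff $t\le m$. Each paying agent then holds $4(m-t)+1$ at $z$. It remains to exclude $t<m$.

- *PR and CO.* Use $\langle\!\langle1\rangle\!\rangle^{\zeta}\,\top\,\mathcal U\,(\mathit{goal}\wedge\mathit{empty}_1)$.
- *PR and RF.* Add a second resource, initially zero. Agent 1 produces $e$ units of it at $(v,e)$ and consumes $m$ units at $z$. Use $\langle\!\langle1\rangle\!\rangle^{\zeta}\,\top\,\mathcal U\,\mathit{goal}$.
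- *RF and CO.* Give agent 2 another action at $z$, which consumes 2 and leads to the sink. It is affordable iff $t<m$. Use $\langle\!\langle1\rangle\!\rangle^{\zeta}_{\{2\}}\,\top\,\mathcal U\,\mathit{goal}$. ∎

**Lemma 16.** *Model checking is PSPACE-complete under all three restrictions.*

*Proof.* We label states from the bottom up. The case of Next is immediate. Under PR, the other two cases are characterised by finite trees of configurations.

- A modality with $\varphi\,\mathcal U\,\psi$ is true iff there is a tree whose leaves satisfy $\psi$, and in which each inner node satisfies $\varphi$ and has a child for every outcome of some affordable action of $A$.
- A modality with $\varphi\,\mathcal R\,\psi$ is false iff there is a tree whose leaves falsify $\psi$, and in which each inner node falsifies $\varphi$, can afford every action of $A$, and has a child for some outcome of each action.

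By RF, both kinds of tree remain valid when the endowment at the root is increased. By CO, endowments never increase along a branch. So if a node has a proper descendant with the same state, we can replace its subtree by that of the descendant and recompute the endowments. A smallest tree therefore has depth less than $|S|$, and depth-first search decides its existence in polynomial space.

For hardness, take a quantified Boolean formula in conjunctive normal form with three distinct variables in each clause. Agents 1 and 2 set the existential and universal variables in order. Agent 1 has enough of the first resource, and two units of a separate resource for each clause. In the state that records a choice, it must pay one unit for each clause in which that choice falsifies a literal. It can force the final state iff the formula is true. ∎

**Theorem 17.** *With binary endowments, model checking RAL# has the following complexity.*

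| restrictions | complexity |
|---|---|
| none; RF alone; CO alone | EXPSPACE-complete |
| PR alone; any two of PR, RF, CO | EXPTIME-complete |
| all three | PSPACE-complete |

*Proof.* The model of Theorem 10 satisfies CO, and the formula of Theorem 13 satisfies RF. With Theorem 5, this gives the first row. Lemmas 14 and 15 give the second row, and Lemma 16 gives the third. ∎

## 7 Conclusion

A diminishing resource bounds the length of computations in RAL#, but it also gives an opponent a place to hide information. With two agents and time as the only resource, a fixed formula on a fixed model is EXPSPACE-complete for binary endowments. The unary PSPACE bound stated in [1] is correct and optimal, although it needs a different algorithm. Among the eight fragments considered, it extends to binary endowments only for the smallest, unless PSPACE equals EXPTIME. We leave open the exact space requirement for a fixed model and formula, where our bounds are $\sqrt K$ and $K$.
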